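\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\SO}{\ensuremath{\mathrm{SO}(3)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Near-optimal sampling on the rotation group is polynomially unstable for asymmetric directional bands}
\author{Claude}
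\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a converse sampling theorem on the rotation group \SO. Consider signals band-limited at $L$ whose directional index lies in $[aL,bL]$, where $-1\le a<b\le1$ are fixed and $a+b\ne0$. Every exact linear reconstruction from at most $1+\varepsilon$ samples per degree of freedom amplifies noise by at least a positive power of $\min(L,1/\varepsilon)$, wherever the samples are placed. This is sharp apart from the exponent. The proof passes to the three-torus. There, and on every torus of dimension at least two, we establish such a power law for all convex spectra having a facet larger than the opposite face. These include all convex polytopes that are not centrally symmetric. The recent theorem that triangles have no Riesz basis of exponentials is thereby strengthened to a polynomial gap between density and stability. It also follows that total degree interpolation at nodes on the torus always has at least polynomially growing Lebesgue constants. Symmetric bands are not covered.
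\end{abstract}

%==============================================================================
\section{Introduction}

\IEEEPARstart{O}{n} the line, a band-limited signal can be recovered from one sample per degree of freedom, with no amplification of noise \cite{shannon}. Landau showed that stable recovery from fewer samples is impossible in any dimension \cite{landau}. Whether the optimal rate can be attained, and at what cost in stability, depends on the shape of the spectrum.

On the rotation group \SO\ a signal band-limited at $L$ has $\sim4L^3/3$ degrees of freedom. The sampling theorem of Kostelec \& Rockmore uses $\sim8L^3$ samples \cite{kostelec}. McEwen, B\"uttner, Leistedt, Peiris \& Wiaux lowered this to $\sim4L^3$ by passing to the three-torus, and allowed a separate band-limit on the directional index \cite{mcewen} (see also \cite{khalidgl}). They pointed out that the optimal number had not been reached. On the sphere, schemes with the optimal number of samples are available \cite{khalid14,khalid26}, and their numerical error is observed to grow with the band-limit. It is natural to ask whether such growth is a defect of particular constructions, and if not, how fast it must be.

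In Euclidean space, stable sampling at the optimal rate corresponds to a Riesz basis of exponentials. Centrally symmetric convex polytopes whose faces are all centrally symmetric have such bases \cite{debernardi}. Kozma, Nitzan \& Olevskii constructed the first set that has none \cite{kno}. Recently Ortega-Cerd\`a proved that balls and triangles have none \cite{ortega}, and Wan obtained non-existence for balls and further classes of sets \cite{wan}. The resulting trade-off between density and stability is studied in \cite{tradeoff}, where the gap for the ball is estimated. Non-existence implies that the amplification of noise is unbounded near the optimal rate. It leaves open the possibility of logarithmic growth, which would be harmless in practice.

In this article we show that the growth is polynomial for every convex spectrum with a facet larger than the opposite face. We are not aware of an earlier bound of this order, even for the triangle. On \SO\ a directional band-limit cuts flat facets into the spectrum, and these are unequal when the band is asymmetric. For asymmetric bands with end points proportional to $L$, we determine the best possible amplification up to the value of an exponent. The bound holds for all sample positions and all weights. Our method says nothing about symmetric bands, which include the signal spaces used in \cite{mcewen}.

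Several ingredients are borrowed. The fact that all translates of a spectrum share their sampling sets is central to \cite{kno,ortega,wan}. Prediction with respect to an ordered lattice goes back to Helson \& Lowdenslager \cite{helson}. Comparing a curved space with a flat one at small scales is also standard (\emph{e.g.} \cite{marzo,huang}). The new step is a dimension count showing that prediction errors must fall by a fixed \emph{factor}, independent of the quality of the sampling set, over each bounded range of scales.

We first fix notation and define the amplification. We then state the converse sampling theorem and reduce it to a theorem on the torus, which is proved next. Matching upper bounds and two further consequences follow, before we conclude.

%==============================================================================
\section{Harmonic Analysis on the Rotation Group}
\label{sec:harmonic}

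We give \SO\ its invariant probability measure and write $\|\cdot\|_2$ for the norm of $\mathrm L^2(\SO)$. As in \cite{mcewen}, signals are expanded in the conjugate Wigner functions
\[
 D^{\ell*}_{mn}(\alpha,\beta,\gamma)=\ee^{\ii m\alpha}\,d^\ell_{mn}(\beta)\,\ee^{\ii n\gamma},\qquad |m|,|n|\le\ell .
\]
Let $\exp x$ be the rotation through the angle $|x|$ about $x\in\R^3$. Let $J_jf(\rho)$ be $-\ii$ times the derivative of $f(\rho\exp x)$ with respect to $x_j$ at $x=0$. Then $D^{\ell*}_{mn}$ is an eigenfunction of $J_3$ with eigenvalue $n$, and of $J^2=J_1^2+J_2^2+J_3^2$ with eigenvalue $\ell(\ell+1)$.

Fix $-1\le a<b\le1$. For integers $L\ge2/(b-a)$ we consider
\begin{equation}
 \HH=\spn\{D^{\ell*}_{mn}:\ \ell<L,\ aL\le n\le bL\}.
\end{equation}
This space is invariant under left translation. It contains the directional wavelet coefficients \cite{wiaux} of any signal on the sphere, if the wavelet is band-limited at $L$ and has azimuthal orders in $[aL,bL]$. The case $a=0$, $b=1$ is the analogue of the space of analytic signals. Since each admissible $n$ contributes $L^2-n^2$ basis functions,
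\begin{equation}
 \label{eq:dim}
 \dim\HH=L^3\vol(K_{a,b})/\pi+O(L^2),
\end{equation}
where
\[
 K_{a,b}=\{k\in\R^3:\ |k|\le1,\ a\le k_3\le b\}.
\]

Let $X\subset\SO$ be finite. A \emph{reconstruction} from $X$ is a linear map $\RR:\C^X\to\HH$ with $\RR(f|_X)=f$ for all $f\in\HH$. Its \emph{amplification} is
\[
 \|\RR\|=\sup\{\|\RR y\|_2:\ \textstyle\max_{\rho\in X}|y_\rho|\le1\},
\]
the largest root mean square error caused by noise of size at most one in each sample. For a probability measure $\mu$ on $X$, let $\kappa(\mu)$ be the least constant such that
\begin{equation}
 \label{eq:kappa}
 \|f\|_2\le\kappa(\mu)\,\|f\|_{\mathrm L^2(\mu)},\qquad f\in\HH .
\end{equation}

The little Grothendieck theorem \cite[Sec.~5]{pisier} states that for every linear map $\RR$ from $\C^X$ to a Hilbert space there is a probability measure $\mu$ on $X$ with $\|\RR y\|\le(2/\sqrt\pi)\|\RR\|\,\|y\|_{\mathrm L^2(\mu)}$ for all $y$. Hence
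\begin{equation}
 \label{eq:groth}
 \|\RR\|\ge\tfrac{\sqrt\pi}{2}\inf_\mu\kappa(\mu).
\end{equation}
By invariance, an orthonormal basis $\{\phi_i\}$ of $\HH$ satisfies $\sum_i|\phi_i|^2=\dim\HH$ everywhere. The squared singular values of the sampling map $\HH\to\mathrm L^2(\mu)$ therefore have mean one. It follows that $\kappa(\mu)\ge1$, and that the condition number of this map is at least $\kappa(\mu)$.

%==============================================================================
\section{Converse Sampling Theorem}
\label{sec:converse}

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $a$ and $b$, or on the convex body under discussion.

\begin{theorem}
\label{thm:group}
Fix $-1\le a<b\le1$ with $a+b\ne0$. Let $0\le\varepsilon\le1$ and $\Theta=\min(L,1/\varepsilon)$. If $|X|\le(1+\varepsilon)\dim\HH$, then
\[
 \|\RR\|\ge c\,\Theta^{c}\qquad\text{and}\qquad\kappa(\mu)\ge c\,\Theta^{c}
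\]
for every reconstruction $\RR$ from $X$ and every probability measure $\mu$ on $X$. Conversely, some such $X$ has a reconstruction with $\|\RR\|\le C\,\Theta^3$.
\end{theorem}

In particular, with the optimal number of samples ($\varepsilon=0$) the amplification is at least $cL^c$.

The lower bounds follow from a statement on the torus $\T^d=\R^d/2\pi\Z^d$. Call a convex body $K\subset\R^d$ \emph{unbalanced} if, for some unit vector $\nu$, its face with outer normal $\nu$ has greater $(d-1)$-dimensional area than its face with outer normal $-\nu$. By Minkowski's uniqueness theorem \cite{schneider}, a convex polytope is unbalanced unless it is centrally symmetric. The body $K_{a,b}$ has opposite faces of areas $\pi(1-a^2)$ and $\pi(1-b^2)$, so it is unbalanced when $a+b\ne0$. Write $e_\xi(x)=\ee^{\ii\xi\cdot x}$.

\begin{theorem}
\label{thm:torus}
Let $d\ge2$ and let $K\subset\R^d$ be an unbalanced convex body. Let $R\ge1$, $z\in\R^d$ and $\varepsilon\ge0$, and suppose that $\Omega=(z+RK)\cap\Z^d$ is not empty. Let $\mu$ be a probability measure on $\T^d$ supported on at most $(1+\varepsilon)|\Omega|$ points. If, in $\mathrm L^2(\mu)$, each $e_\xi$ with $\xi\in\Omega$ is at distance at least $1/\kappa$ from the span of the others, then
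\[
 \kappa\ge c\,(\varepsilon+1/R)^{-c},
\]
where $c>0$ depends only on $K$.
\end{theorem}

The hypothesis on distances holds whenever $\|p\|_2\le\kappa\|p\|_{\mathrm L^2(\mu)}$ for all trigonometric polynomials $p$ with frequencies in $\Omega$, where $\|p\|_2$ is the Euclidean norm of the coefficients.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:group}]
By (\ref{eq:groth}) it suffices to bound $\kappa=\kappa(\mu)$. We may assume that $L$ is large and that $\kappa\le L$. Set
\[
 R=L^{1/4},\quad \eta=R^{-1/4},\quad w=2\pi R/L,\quad Y=LR^{-1/2}.
\]
Let $K'$ be $K=K_{a,b}$ shrunk by the factor $1-\eta$ about a fixed interior point, and let $\Omega=RK'\cap\Z^3$. Put $Q=[-w/2,w/2]^3$ and $Q^+=(1+R^{-1/2})Q$. Choose a smooth function $0\le\chi\le1$ that equals one on $Q$, is supported in $Q^+$, and has derivatives of order $q$ of size $O(Y^q)$. We identify $Q^+$ with its image under $\exp$. There the invariant measure is $(1+O(w^2))\dd x/8\pi^2$.

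We first show that $f_k=\chi\,\ee^{\ii k\cdot x}$ is very close to $\HH$ for $k\in LK'$. In these coordinates $\ii J_j=\partial_j+\sum_lc_{jl}(x)\partial_l$, with smooth coefficients $c_{jl}$ that vanish at the origin. Thus
\[
 \ee^{-\ii k\cdot x}J_j\,\ee^{\ii k\cdot x}=k_j+B_j,\qquad B_j=J_j+\textstyle\sum_lc_{jl}k_l .
\]
On $Q^+$ the function $\sum_lc_{jl}k_l$ is $O(wL)=O(Y)$, and its derivatives are $O(L)=O(Y^2)$. Any product of $q$ operators $B_j$ applied to $\chi$ is therefore $O(Y^q)$. For each fixed $q$ this gives
\begin{align*}
 \|(J_3-k_3)^qf_k\|_2&=O(Y^q),\\
 \|(J^2-|k|^2)^qf_k\|_2&=O(L^qY^q).
\end{align*}
A Wigner function outside $\HH$ has $|n-k_3|\ge c\eta L$ or $\ell(\ell+1)-|k|^2\ge c\eta L^2$. The component $h_k$ of $f_k$ orthogonal to $\HH$ thus has norm $O((Y/\eta L)^q)=O(L^{-q/16})$. Also $\|(1+J^2)^2h_k\|_2\le\|(1+J^2)^2f_k\|_2=O(L^4)$. By the Sobolev and Cauchy--Schwarz inequalities,
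\[
 \|h_k\|_\infty^2\le C\|(1+J^2)h_k\|_2^2\le CL^4\|h_k\|_2 ,
\]
which decays faster than any power of $L$.

Now let $p$ have frequencies in $\Omega$, with $\|p\|_2=1$. The function $\chi(x)\,p(Lx/R)$ has norm at least $cw^{3/2}$ and is uniformly within $L^{-10}$ of an element of $\HH$. The same holds for its left translate by any $\rho\in\SO$. Since $\kappa L^{-10}=o(w^{3/2})$, inequality (\ref{eq:kappa}) yields
\begin{equation}
 \label{eq:local}
 w^3\le C\kappa^2\int_{Q^+}|p(Lx/R)|^2\dd\mu_\rho(x),
\end{equation}
where $\mu_\rho$ is the pull-back of $\mu$ by $x\mapsto\rho\exp x$.

Let $s(\rho)$ be the number of points of $X$ in $\rho\exp Q^+$, and let $M(\rho)$ be their mass. By (\ref{eq:local}) and linear algebra, $s(\rho)\ge|\Omega|$ for every $\rho$. The mean of $M(\rho)$ over \SO\ is $(1+O(\eta))w^3/8\pi^2$, and the mean of $s(\rho)$ is $|X|$ times this. By (\ref{eq:dim}) the latter is at most $(1+\varepsilon+O(\eta))R^3\vol K$, whereas $|\Omega|=(1+O(\eta))R^3\vol K$. Markov's inequality, applied to the non-negative functions $s-|\Omega|$ and $M$, gives a rotation $\rho$ with
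\[
 s(\rho)\le\bigl(1+C(\varepsilon+\eta)\bigr)|\Omega|,\qquad M(\rho)\le Cw^3 .
\]
Push $\mu_\rho/M(\rho)$ forward from $Q^+$ to $\T^3$ by $x\mapsto Lx/R$. By (\ref{eq:local}), Theorem~\ref{thm:torus} applies to this measure with constant $C\kappa$. Hence $\kappa\ge c(\varepsilon+\eta)^{-c}$, and $\eta=L^{-1/16}$ completes the proof.
\end{proof}

%==============================================================================
\section{Sampling on the Torus}
\label{sec:torus}

We now prove Theorem~\ref{thm:torus}. At each scale $r$ we remove from $\Omega$ a boundary layer of thickness about $r$. The remaining core can be enlarged in two ways, by a plate on the large facet or by a plate transverse to it. Together the two plates hold more frequencies than were removed. If prediction errors changed little near the scale $r$, then the core and the prediction residuals of the two plates would span three almost orthogonal spaces. There is no room for these in $\mathrm L^2(\mu)$.

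Since $\kappa\ge1$, we may assume that $R$ is large. All estimates below are uniform in $z$, which we omit from the notation. We use repeatedly that a convex set of diameter $O(R)$ in $\R^d$ contains as many lattice points as its volume, up to $O(R^{d-1})$.

\subsection{Prediction errors}

For finite $A\subset\Z^d$, let $[A]$ be the span of $\{e_\xi:\xi\in A\}$ in $\mathrm L^2(\mu)$. Write $P_U$ for the orthogonal projection onto a subspace $U$, and set
\[
 I(\xi,A)=-\log\dist(e_\xi,[A])^2 .
\]
This quantity is non-negative and increases with $A$. Multiplication by $e_t$ is unitary on $\mathrm L^2(\mu)$, so $I(\xi+t,A+t)=I(\xi,A)$ for $t\in\Z^d$. By hypothesis,
\begin{equation}
 \label{eq:budget}
 I(\zeta,A)\le2\log\kappa\quad\text{if }\zeta\in\Omega,\ A\subset\Omega\setminus\{\zeta\}.
\end{equation}
When $I(\xi,A)$ is finite, the \emph{residual} of $\xi$ given $A$ is the unit vector in the direction of $e_\xi-P_{[A]}e_\xi$.

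\begin{lemma}
\label{lem:residual}
Let $\zeta=\xi+t$. Suppose that $A_-\subset A+t\subset A_+$, that $G+t\subset A_+$, and that $I(\zeta,A_+)$ is finite. Then the residual $g$ of $\xi$ given $A$ is defined, and
\[
 \|P_{[G]}g\|^2\le I(\zeta,A_+)-I(\zeta,A_-).
\]
\end{lemma}

\begin{proof}
After multiplying by $e_t$ we may take $t=0$. By Pythagoras, $\|P_{[A_+]}g\|^2=1-\ee^{-x}$ with $x=I(\zeta,A_+)-I(\zeta,A)$. Now use $1-\ee^{-x}\le x$ and monotonicity.
\end{proof}

\begin{lemma}
\label{lem:dimension}
Subspaces $U_1,U_2,U_3$ of a Hilbert space of dimension $S$ satisfy
\[
 \sum_i\dim U_i\le S+2\sum_{i<j}\tr(P_{U_i}P_{U_j}).
\]
\end{lemma}

\begin{proof}
Let $\Pi=\sum_iP_{U_i}$. Since $2x-x^2\le1$ for real $x$, we have $\tr(2\Pi-\Pi^2)\le S$. Expand the left side.
\end{proof}

\subsection{Geometry of the spectrum}

Let $F$ be the larger of the two opposite faces and $\nu$ its outer normal. Let $\Sigma$ be the surface area measure of $K$ on the unit sphere, so that $\area F=\Sigma(\{\nu\})>\Sigma(\{-\nu\})$. For a vector $v\ne0$ and $\gamma\ge0$, let $E$ be the closed $\gamma$-neighbourhood of the triangle $\conv\{v,-v,-\nu\}$. Its support function on unit vectors is
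\[
 h_E(\omega)=|v\cdot\omega|+\bigl(-\nu\cdot\omega-|v\cdot\omega|\bigr)_++\gamma .
\]
By Cauchy's projection formula, the first term has $\Sigma$-integral $2|v|\area(K|v^\perp)$, where $K|v^\perp$ is the projection of $K$ along $v$.

Choose a direction orthogonal to $\nu$ such that the unit vectors orthogonal to it, other than $\pm\nu$, have $\Sigma$-measure zero. This is automatic for $d=2$, and holds for almost every direction by Fubini's theorem for $d\ge3$. As $v$ tends to infinity in this direction, the integral of the second term of $h_E$ tends to $\Sigma(\{-\nu\})$. We can therefore fix $v$, then $\gamma\in(0,1)$ and compact convex sets $K_0$ and $F_0$ that nearly fill the interior of $K$ and the relative interior of $F$, so that
\begin{equation}
 \label{eq:delta}
 \delta=\area F_0+2|v|\area(K_0|v^\perp)-\int h_E\dd\Sigma>0 .
\end{equation}
This is the only use of the imbalance between the two faces.

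Put $\tau=\dist(K_0,\partial K)$ and $\theta=\tau/\diam K$. By continuity we may move $v$ slightly, keeping (\ref{eq:delta}), so that it is a positive multiple of a primitive vector $u\in\Z^d$ and
\begin{equation}
 \label{eq:tilt}
 |v\cdot\nu|\le\theta|v|/2 .
\end{equation}
Write $\hat v=v/|v|$.

Define the \emph{depth} $\dep(x)=\dist(x,\R^d\setminus RK)$. It is $1$-Lipschitz, and concave on $RK$. For $s>0$ let
\[
 \Omega_s=\{\xi\in\Z^d:\dep(\xi)\ge s\}.
\]
On each line $\xi+\R u$, $\xi\in\Z^d$, that meets $RK_0$, take the last point of $\Omega$ in the direction $u$. Let $Z'$ be the set of these points. The projection of $\Z^d$ along $u$ has covolume $1/|u|$, so
\begin{equation}
 \label{eq:top}
 |Z'|=|u|\area(K_0|v^\perp)R^{d-1}+O(R^{d-2}).
\end{equation}
Each $\zeta\in Z'$ has depth at most $|u|$. Its line contains a point $\zeta-x_0\hat v$ of depth at least $\tau R$, with $\tau R/2\le x_0\le R\diam K$. By concavity,
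\begin{equation}
 \label{eq:cone}
 \dep(\zeta-x\hat v)\ge\theta x\qquad(\zeta\in Z',\ 0\le x\le\tau R/2).
\end{equation}
Finally, fix $0<\sigma\le\tau/4$ so small that $F_0-x\nu$ lies in the interior of $K$ for $0<x\le2\sigma$. Then there is $c_1>0$ such that
\begin{equation}
 \label{eq:deep}
 \dep\ge c_1R\quad\text{on }(RF_0-x\nu)\cup(Z'-x\hat v)
\end{equation}
whenever $\sigma R/2\le x\le2\sigma R$.

\subsection{A monotone potential}

We introduce two ordered prisms. The \emph{height} of a point is its signed distance, in the direction $\nu$, from the hyperplane of $RF$. For $s\ge0$, let $Q_s$ consist of the lattice points of height at least $-\sigma R$ whose orthogonal projection to that hyperplane lies in $RF_0$, at distance at least $s$ from its relative boundary. Order $\Z^d$ by height, breaking ties lexicographically. This order $\prec$ is translation invariant. Set
\[
 A(\xi,s)=\Omega_s\cup\{\xi_1\in Q_s:\ \xi_1\prec\xi\},
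\]
and let $Z$ be the set of points of $Q_0$ with height in $[-2d,0]$.

The second prism is
\[
 Q'=\{\zeta-ju:\ \zeta\in Z',\ j\in\Z,\ j|u|\le\sigma R\}.
\]
We order it by decreasing $j$, breaking ties by a fixed order on $Z'$, and denote this order by $\prec'$. For $\xi\in Q'$ set
\[
 A'(\xi,s)=\Omega_s\cup\{\xi_1\in Q':\ \xi_1\prec'\xi\}.
\]

For $s>2d+|u|$ define
\[
 \Phi(s)=\sum_{\zeta\in Z}I(\zeta,A(\zeta,s))+\sum_{\zeta\in Z'}I(\zeta,A'(\zeta,s)).
\]
In every term $\zeta\in\Omega$, and the conditioning set lies in $\Omega\setminus\{\zeta\}$ and shrinks as $s$ grows. Each term is thus non-increasing in $s$. There are $O(R^{d-1})$ terms, so (\ref{eq:budget}) gives
\begin{equation}
 \label{eq:range}
 0\le\Phi(s)\le CR^{d-1}\log\kappa .
\end{equation}

\begin{lemma}
\label{lem:drop}
There are constants $B,C_0>1$ and $c>0$, depending only on $K$, such that
\[
 \Phi(\gamma r/2)-\Phi(2Br)\ge cR^{d-1}
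\]
whenever $C_0(1+\varepsilon R)\le r\le R/C_0$.
\end{lemma}

\begin{proof}
Fix $\lambda>2$ with $\theta|v|(\lambda/2-1)\ge3$, and put $B=2(\lambda|v|+2)$ and $s=Br$. By taking $C_0$ large we ensure that $\gamma r/2>2d+|u|$, $s\le\sigma R$ and $2s\le c_1R$.

\emph{Step 1: three subspaces.} Define the core and the two plates by
\begin{align*}
 G&=\{\xi\in\Z^d:\ \xi+rE\subset RK\},\\
 N&=\{\xi\in Q_s:\ \xi\text{ has height in }[0,r]\},\\
 N'&=\{\zeta-ju:\ \zeta\in Z',\ j\in\Z,\ |ju|\le r|v|\}.
\end{align*}
Let $g_\xi$ be the residual of $\xi\in N$ given $A(\xi,s)$, and $g'_\xi$ the residual of $\xi\in N'$ given $A'(\xi,s)$. Step~3 will show that they are defined. Each of the two families arises from a Gram--Schmidt process and is therefore orthonormal. Their spans $V$ and $V'$ have dimensions $|N|$ and $|N'|$. Moreover $V'\subset[G']$, where
\[
 G'=\Omega_s\cup\{\zeta-ju:\ \zeta\in Z',\ -r|v|\le j|u|\le\sigma R\}.
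\]
Since $G\subset\Omega$, the space $[G]$ has dimension $|G|$.

\emph{Step 2: their dimensions.} The set of $x\in RK$ with $x+rE\not\subset RK$ has volume at most $rR^{d-1}\int h_E\dd\Sigma$. This is the standard bound for inner parallel bodies \cite[Sec.~7.5]{schneider}. Together with (\ref{eq:top}) it gives
\begin{align*}
 |G|&\ge|\Omega|-rR^{d-1}\textstyle\int h_E\dd\Sigma-O(R^{d-1}),\\
 |N|&\ge rR^{d-1}\area F_0-O(R^{d-1}+r^2R^{d-2}),\\
 |N'|&\ge2rR^{d-1}|v|\area(K_0|v^\perp)-O(R^{d-1}).
\end{align*}
On the other hand, $S=\dim\mathrm L^2(\mu)\le|\Omega|+O(\varepsilon R^d)$. If $C_0$ is large, (\ref{eq:delta}) now yields
\begin{equation}
 \label{eq:excess}
 |G|+|N|+|N'|-S\ge\delta rR^{d-1}/2 .
\end{equation}

\emph{Step 3: their overlaps.} Let $t\in\Z^d$ with $|t|\le s/2$, and let $\zeta=\xi+t$. We claim that
\begin{equation}
 \label{eq:sandwich}
 A(\zeta,2s)\subset A(\xi,s)+t\subset A(\zeta,\gamma r/2).
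\end{equation}
Indeed, $\Omega_{2s}\subset\Omega_s+t\subset\Omega_{s/2}$, the order is translation invariant, and $s/2\ge\gamma r/2$. The inclusions $Q_{2s}\subset Q_s+t\subset Q_{s/2}$ can fail only at points that project into $RF_0$ and have height within $s/2$ of $-\sigma R$. By (\ref{eq:deep}) these points lie in $\Omega_{2s}$, hence in all three sets in (\ref{eq:sandwich}).

In the same way, (\ref{eq:sandwich}) holds with $A'$ in place of $A$ for $\xi=\zeta-ju\in N'$ and $t=ju$. This translation preserves $\prec'$, and by (\ref{eq:deep}) it changes $Q'$ only at points of $\Omega_{2s}$.

We apply Lemma~\ref{lem:residual} with three kinds of translation. In each case $A_-$ and $A_+$ are the outer sets of (\ref{eq:sandwich}).

(i) For $\xi=\zeta-ju\in N'$ take $t=ju$. It lies on the segment from $-rv$ to $rv$, so $G+t\subset\Omega_{\gamma r}$. Hence $\|P_{[G]}g'_\xi\|^2$ is at most the contribution of $\zeta\in Z'$ to $\Phi(\gamma r/2)-\Phi(2s)$.

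(ii) For $\xi\in N$ of height $x$, take a lattice vector $t$ within distance $d$ of $-(x+d)\nu$. Then $|t|\le s/2$ and $\zeta=\xi+t\in Z$. As $-x\nu$ lies in $r\conv\{v,-v,-\nu\}$, we have $G+t\subset\Omega_{\gamma r-2d}\subset\Omega_{\gamma r/2}$. Hence $\|P_{[G]}g_\xi\|^2$ is at most the contribution of $\zeta$.

(iii) For the same $\xi$, slide along the facet as well. Let $v_*=v-(v\cdot\nu)\nu$, and take a lattice vector $t$ within distance $d$ of $-(x+d)\nu-\lambda rv_*$. Again $|t|\le s/2$ and $\zeta=\xi+t\in Z$. We check that $G'+t\subset\Omega_{\gamma r/2}$. This is clear for $\Omega_s+t$. Any other point of $G'$ has the form $\zeta'-ju$ with $\zeta'\in Z'$. By (\ref{eq:tilt}), its translate lies within $\theta\lambda r|v|/2+2r$ of $\zeta'-y\hat v$, where
\[
 y=j|u|+\lambda r|v|\in[(\lambda-1)r|v|,\ 2\sigma R].
\]
By (\ref{eq:cone}) the translate has depth at least $\theta r|v|(\lambda/2-1)-2r\ge r$, as required. Hence $\|P_{V'}g_\xi\|^2\le\|P_{[G']}g_\xi\|^2$ is at most the contribution of $\zeta$.

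In each of the three cases a given $\zeta$ arises from $O(r)$ points $\xi$, since these lie within a bounded distance of a segment of length $O(r)$. Summing over $\xi$, we obtain
\begin{multline*}
 \tr(P_{[G]}P_{V'})+\tr(P_{[G]}P_V)+\tr(P_{V'}P_V)\\
 \le Cr\bigl(\Phi(\gamma r/2)-\Phi(2Br)\bigr).
\end{multline*}
By Lemma~\ref{lem:dimension} and (\ref{eq:excess}), the left side is at least $\delta rR^{d-1}/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
Apply Lemma~\ref{lem:drop} along a geometric progression of values of $r$ with ratio $4B/\gamma$. The differences telescope, and there are at least $c\log\bigl(R/(1+\varepsilon R)\bigr)-C$ of them. Comparison with (\ref{eq:range}) gives
\[
 \log\kappa\ge c\log\frac1{\varepsilon+1/R}-C .\qedhere
\]
\end{proof}

%==============================================================================
\section{Sharpness and Consequences}

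The upper bound in Theorem~\ref{thm:group} follows from known arguments. Choose $\dim\HH$ points that maximise the modulus of the determinant of the sampling matrix. By Cramer's rule the Lagrange functions are bounded by one, so $\|\RR\|\le\dim\HH\le CL^3$. This suffices if $\varepsilon\le1/L$ or if $L$ is bounded.

Otherwise, start from a positive quadrature rule that is exact for $|f|^2$, $f\in\HH$, such as the Gauss--Legendre rule \cite{khalidgl}. Let $\beta=1+\varepsilon/2$. The theorem of Batson, Spielman \& Srivastava \cite{bss}, whose proof applies equally to complex vectors, gives a positive measure $\tilde\mu$ on at most $\lceil\beta\dim\HH\rceil\le(1+\varepsilon)\dim\HH$ of the nodes with
\[
 \|f\|_2\le\|f\|_{\mathrm L^2(\tilde\mu)}\le\frac{\sqrt\beta+1}{\sqrt\beta-1}\,\|f\|_2,\qquad f\in\HH .
\]
Summing the squared upper bound over an orthonormal basis shows that $\tilde\mu$ has mass at most $C/\varepsilon^2$. Weighted least squares is then a reconstruction with $\|\RR\|\le C/\varepsilon$. This completes the proof of Theorem~\ref{thm:group}.

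Theorem~\ref{thm:torus} also has consequences away from the rotation group. The first concerns interpolation.

\begin{corollary}
Let $d\ge2$. For every unisolvent set of nodes on the torus $|z_1|=\dots=|z_d|=1$, interpolation by polynomials of total degree at most $n$ in $z_1,\dots,z_d$ has Lebesgue constant at least $cn^c$, where $c>0$ depends only on $d$.
\end{corollary}

\begin{proof}
The exponents are the lattice points of a dilated simplex, which is unbalanced. The Lebesgue constant is at least the amplification, defined as in Sec.~\ref{sec:harmonic}. Apply the little Grothendieck theorem and Theorem~\ref{thm:torus} with $\varepsilon=0$.
\end{proof}

By contrast, the Fourier projection onto the same space has norm $O(\log^dn)$ on continuous functions \cite{liflyand}, and on the real square the Padua points have Lebesgue constant $O(\log^2n)$ \cite{padua}. No analogue of the Padua points exists on the torus.

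The second consequence improves Landau's bound by a power of the frame ratio.

\begin{corollary}
Let $d\ge2$ and let $K\subset\R^d$ be an unbalanced convex body. Suppose that $\Lambda\subset\R^d$ and $0<A_1\le A_2$ satisfy
\[
 A_1\|f\|_2^2\le\sum_{x\in\Lambda}|f(x)|^2\le A_2\|f\|_2^2
\]
for all $f\in\mathrm L^2(\R^d)$ with angular frequencies in $K$. Then the lower Beurling density of $\Lambda$ is at least
\[
 \bigl(1+c\,(A_1/A_2)^{C}\bigr)\vol(K)/(2\pi)^d .
\]
\end{corollary}

\begin{proof}
Applying the upper inequality to the translates of one fixed function shows that each unit cube contains at most $CA_2$ points of $\Lambda$. Suppose that the density is less than $(1+\varepsilon)\vol(K)/(2\pi)^d$, with $\varepsilon>0$. For large $R$, define $\eta$, $K'$, $\Omega$, $Q^+$ and $\chi$ as in Sec.~\ref{sec:converse}, now in dimension $d$ with $w=2\pi R$ and $Y=R^{-1/2}$. After translating $\Lambda$, the cube $Q^+$ contains at most $(1+\varepsilon)|\Omega|$ of its points.

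Let $p$ have frequencies in $\Omega$ and $\|p\|_2=1$. The Fourier transform of $\chi$ at $k$ is $O(R^d(Y/|k|)^q)$ for every $q$, and $K'$ is at distance at least $c\eta$ from the complement of $K$. The part of $\chi(x)p(x/R)$ with frequencies outside $K$ therefore tends to zero in every Sobolev norm as $R\to\infty$, uniformly in $p$. By the Sobolev inequality on unit cubes, so does its norm in $\ell^2(\Lambda)$. The lower inequality now gives
\[
 \sum_{x\in\Lambda\cap Q^+}|p(x/R)|^2\ge cA_1R^d .
\]
There are at most $CA_2R^d$ terms. Theorem~\ref{thm:torus} thus applies to the normalised counting measure of the points $x/R$, with $\kappa^2=CA_2/A_1$. Letting $R\to\infty$ gives $A_2/A_1\ge c\varepsilon^{-c}$, which is the claim.
\end{proof}

A Riesz basis of exponentials has exactly the critical density \cite{landau}. For triangles we therefore recover, with a rate, the non-existence theorem of \cite{ortega}.

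%==============================================================================
\section{Conclusions}

For signals on \SO\ with an asymmetric directional band $[aL,bL]$, the least amplification attainable with $1+\varepsilon$ samples per degree of freedom lies between two positive powers of $\min(L,1/\varepsilon)$. No placement or weighting of the optimal number of samples avoids a polynomial loss. The cause is a facet of the spectrum that the opposite face cannot match, and it has the same effect on tori and in Euclidean space.

We have not tried to optimise the exponent, which is small and depends on $a$ and $b$. The theorem does not treat bands of width $o(L)$. Nor does it treat symmetric bands, for which the dimension surplus (\ref{eq:delta}) is absent. In particular, we leave undecided whether the loss is polynomial for the full space of signals band-limited at $L$.

\end{document}
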